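# Margin Complexity and the Rank of the Hard Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The margin complexity of a sign-matrix equals its average margin complexity under the hardest probability matrix. If that matrix must have rank 1, one obtains a polynomial equivalent of the SQ-dimension, which can be exponentially smaller. We ask what is gained by allowing rank $k$. We show that the largest possible gain is a factor of $2^{\Theta(k)}$, regardless of the size of the sign-matrix. For $(N\times N)$-matrices of polylogarithmic SQ-dimension, rank $O(\log^4N)$ can already certify margin complexity $\Omega(\sqrt N)$, the largest possible order. Mixtures of $k$ product distributions are much weaker: they are quasi-polynomially, but not polynomially, equivalent to a single product distribution.

## 1 Introduction

To prove that a concept class has no large margin, one exhibits a distribution $Y$ on instance–concept pairs under which every arrangement has a small average margin. Kallweit and Simon (2011) showed that this method is complete: the best $Y$ yields exactly the margin complexity $\mathrm{mc}(A)$ of the sign-matrix $A$. They also showed that the best $Y$ of rank 1 yields the SQ-dimension, up to a polynomial. Using a result of Feldman (2008), they concluded that the restriction to rank 1 can cost an exponential factor.

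This raises the question of what happens at rank 2, or at rank $k$. Let $\mathrm{mc}_k(A)$ be the best bound obtainable from a probability matrix of rank at most $k$. Let $\mathrm{mc}_k^+(A)$ be the best bound obtainable from a mixture of $k$ product distributions. Then
$$\mathrm{mc}_1(A)\le \mathrm{mc}_k^+(A)\le \mathrm{mc}_k(A)\le \mathrm{mc}(A).$$
Both parameters have a meaning for learning (Lemma 1). The parameter $\mathrm{mc}_k^+$ governs the margin when one feature map must serve $k$ known populations. The parameter $\mathrm{mc}_k$ does so when the domain distribution is only known to lie in a given $k$-dimensional linear space.

The two ends of this hierarchy are well studied, mostly in the equivalent language of discrepancy. Sherstov (2008) separated them exponentially. Later, Sherstov (2010) obtained $(N\times N)$-matrices with $\mathrm{mc}_1=O(1)$ and $\mathrm{mc}=\Omega(N^{1/2-\varepsilon})$. Hatami et al. (2020) achieved $\mathrm{mc}=N^{\Omega(1)}$ with sign-rank 3. These separations place no restriction on the hard distribution.

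Closest to our question is the work of Jain and Zhang (2009) and Bottesch et al. (2015), who study bounded-error communication under distributions of limited mutual information. For margins, rank behaves quite differently from mutual information. Constant rank gains only a constant factor, whereas the hard distributions in all our separations have constant mutual information. We are not aware of earlier work on the rank hierarchy.

Our results are the following.

- In Sections 3.1 and 5.2, we determine the largest gain from rank $k$, up to the constant in the exponent:
$$\sup_A\frac{\mathrm{mc}_k(A)}{\mathrm{mc}_1(A)}=2^{\Theta(k)}.$$
In particular, every fixed level of the hierarchy is polynomially related to the SQ-dimension.
- In Section 5.1, we show that polylogarithmic rank can reach the top of the hierarchy. There are $(N\times N)$-sign-matrices with
$$\mathrm{mc}_1(A)=O(\log^{3/2}N)\quad\text{and}\quad \mathrm{mc}_k(A)=\Omega(\sqrt N)\ \text{ for some }k=O(\log^4N).$$
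By the first result, such a gap requires rank $\Omega(\log N)$.
- In Section 3.2, we show that mixtures cannot do this. For $k\ge2$,
$$\mathrm{mc}_k^+(A)\le(2\,\mathrm{mc}_1(A))^{O(\log^2k)}.$$
- In Section 6, we show that a quasi-polynomial loss is unavoidable for mixtures. There are sign-matrices with
$$\mathrm{mc}_1(A)\le k\quad\text{and}\quad\mathrm{mc}_k^+(A)\ge k^{\Omega(\log k)}.$$
A factor of $\log k$ remains between the exponents in the last two results.

As a by-product, we show that the generalized Forster bound is within a constant factor of the classical bound for the best sub-matrix (Corollary 6). Kallweit and Simon proved this up to a ninth power.

## 2 Notations, Definitions, and Known Facts

**Matrices and Norms:** Throughout, $A$ is a sign-matrix and $J$ is an all-ones matrix. We write $M\circ B$ for the Hadamard product and $M^{\circ d}$ for Hadamard powers, with $M^{\circ0}=J$. The norms $\|B\|_1$, $\|B\|_F$, $\|B\|_\infty$ are taken entrywise, and $\|B\|_{\infty\to1}=\max\{f^\top Bg:\|f\|_\infty,\|g\|_\infty\le1\}$.

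An *arrangement* assigns vectors $u_i,v_j$ of Euclidean norm at most 1 to the rows and columns. The matrices $(\langle u_i,v_j\rangle)$ form the unit ball of the norm $\gamma_2$, whose dual is $\gamma_2^*$. We use the following standard facts, which include Grothendieck's inequality and a consequence of John's theorem (see Linial et al., 2007):
$$\|B\|_{\infty\to1}\le\gamma_2^*(B)\le2\|B\|_{\infty\to1},\qquad\gamma_2^*(B)\le\|B\|_1,\qquad\gamma_2(M)\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty.\tag{1}$$
Taking tensor products of arrangements gives
$$\gamma_2(M\circ B)\le\gamma_2(M)\gamma_2(B),\qquad\gamma_2^*(M\circ B)\le\gamma_2(M)\gamma_2^*(B).\tag{2}$$

**The Rank Hierarchy:** A *probability matrix* $Y$ has non-negative entries of sum 1. We set $\overline{\mathrm{mc}}_Y(A)=1/\gamma_2^*(Y\circ A)\ge1$. The *non-negative rank* of $Y$ is the least number of non-negative rank-1 matrices with sum $Y$. We define $\mathrm{mc}_k(A)$ and $\mathrm{mc}_k^+(A)$ as the maximum of $\overline{\mathrm{mc}}_Y(A)$ over all probability matrices of rank, respectively non-negative rank, at most $k$. By scaling,
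$$\gamma_2^*(\Pi\circ A)\ge\|\Pi\|_1/\mathrm{mc}_1(A)\quad\text{for every non-negative }\Pi\text{ of rank at most }1.\tag{3}$$
Kallweit and Simon (2011) proved that $\mathrm{mc}(A)=\max_Y\overline{\mathrm{mc}}_Y(A)$, and that $s=\mathrm{SQdim}(A)$ satisfies $s<2\,\mathrm{mc}_1(A)^2<2s(s+1)^2$. Every sign-matrix with $N$ rows has $\mathrm{mc}(A)\le\sqrt N$.

**Kernels:** A *kernel* is a real function $h$ on a product of two finite probability spaces. The measures are uniform unless stated otherwise. We set
$$\|h\|_2^2=\mathbb E\,h^2,\qquad\|h\|_\square=\max_{|f|,|g|\le1}\mathbb E\,f(x)h(x,y)g(y).$$
The latter is at most the $L_2$-operator norm of $g\mapsto\mathbb E_y\,h(\cdot,y)g(y)$. Eigenvalues of a kernel refer to this operator.

## 3 Upper Bounds on the Rank Hierarchy

We begin with the primal meaning of the two parameters. For a finite set $\mathcal P$ of distributions on the rows, let
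$$\overline{\mathrm{mc}}_{\mathcal P}(A)=\Big(\max_{(u,v)}\ \min_{p\in\mathcal P}\ \min_j\ \sum_ip_i\langle u_i,v_j\rangle A_{i,j}\Big)^{-1},$$
where $(u,v)$ ranges over all arrangements.

**Lemma 1** *$\mathrm{mc}_k^+(A)$ is the maximum of $\overline{\mathrm{mc}}_{\mathcal P}(A)$ subject to $|\mathcal P|\le k$, and $\mathrm{mc}_k(A)$ is its maximum subject to $\dim\operatorname{span}\mathcal P\le k$.*

**Proof:** The unit ball of $\gamma_2$ is compact and convex. By the minimax theorem, $\overline{\mathrm{mc}}_{\mathcal P}(A)$ is the maximum of $\overline{\mathrm{mc}}_Y(A)$ over the probability matrices whose columns lie in the cone generated by $\mathcal P$. As $\mathcal P$ varies, these are exactly the probability matrices of non-negative rank, respectively rank, at most $k$. ■

Both upper bounds follow one plan. We multiply $Y$ entrywise by a matrix of small $\gamma_2$-norm so that the result has rank 1, exactly or approximately. Then we apply (2) and (3).

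### 3.1 Distributions of Bounded Rank

**Theorem 2** *For every $A$ and $k$: $\mathrm{mc}_k(A)\le2^{11k+8}\cdot\mathrm{mc}_1(A)$.*

**Proof:** Let $Y$ have rank at most $k$. We ignore zero rows and write row $i$ as $p_ir_i$, where $p_i>0$ and $r_i$ is a probability vector.

We first dominate many rows by one distribution, using a volume argument known from universal portfolios (Blum and Kalai, 1999). The probability vectors in the row space of $Y$ form a compact convex set $\mathcal K$ of dimension less than $k$. A uniformly random $z\in\mathcal K$ lies in $(r_i+\mathcal K)/2$ with probability at least $2^{-k}$, and in that case $r_i\le2z$. Hence we can fix $z$ such that $S=\{i:r_i\le2z\}$ has $p(S)\ge2^{-k}$. Let $p'$ be $p$ conditioned on $S$, and let
$$K_{i,j}=\frac{Y_{i,j}}{2p_iz_j}\qquad(i\in S,\ z_j>0).$$
This matrix has rank at most $k$ and entries in $[0,1]$. Each of its rows has $z$-mean $1/2$.

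Next we find a rectangle on which $K$ is bounded away from zero. The columns with $p'$-mean at least $1/4$ have $z$-mass at least $1/4$. They lie in the $L_\infty$-unit ball of a space of dimension at most $k$. By the usual volume bound, they contain a $\frac1{16}$-net of size at most $33^k$. So there are a column $j_0$ among them and a set $T$ of columns with $z(T)\ge33^{-k}/4$, all within distance $1/16$ of column $j_0$. The set $S'=\{i\in S:K_{i,j_0}\ge1/8\}$ has $p'(S')\ge1/8$. On $S'\times T$, the entries of $K$ lie in $[1/16,1]$.

Let $Z=J-K$ on this rectangle. Since $Z$ has rank at most $k+1$, the matrix $Z^{\circ d}$ has rank at most $\binom{k+d}d$. By (1), the entrywise inverse $M=\sum_{d\ge0}Z^{\circ d}$ of $K$ satisfies
$$\gamma_2(M)\le\sum_{d\ge0}\binom{k+d}{d}\Big(\frac{15}{16}\Big)^d=16^{k+1}.$$
Extend $M$ by zeros. Then $M\circ Y$ equals $2p_iz_j$ on $S'\times T$ and vanishes elsewhere. It has rank 1 and total mass at least $66^{-k}/16$. Now (2) and (3) give $\overline{\mathrm{mc}}_Y(A)\le256\cdot1056^k\cdot\mathrm{mc}_1(A)$. ■

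### 3.2 Mixtures of Product Distributions

Hadamard powers of a mixture are again mixtures, up to scaling. We use them to concentrate the density of $Y$ in a range where its inverse is close to a polynomial of low degree.

**Theorem 3** *Let $k\ge2$, $D=\mathrm{mc}_1(A)$, $d=\lceil8\ln(6D)\rceil$, and $L=\lceil2\log_2k\rceil$. Then*
$$\mathrm{mc}_k^+(A)\le2D\cdot k^{4dL}=(2D)^{O(\log^2k)}.$$

**Proof:** Let $Y$ be a convex combination of product distributions $p^{(\tau)}(q^{(\tau)})^\top$, $\tau=1,\dots,k$. Let $p$ and $q$ be the unweighted averages of the $p^{(\tau)}$ and of the $q^{(\tau)}$. We restrict all matrices to the support of $pq^\top$ and write $\mathbb E$ for the average of the entries under $pq^\top$. Then $Y=pq^\top\circ K$, where $K$ is a convex combination of non-negative rank-1 matrices with entries at most $k^2$. In particular, $\gamma_2(K)\le k^2$ and $\mathbb EK=1$.

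Let $\mu_r=\mathbb EK^{\circ r}$ and $\rho_r=\mu_{r+1}/\mu_r$. By the Cauchy–Schwarz inequality, $1=\rho_0\le\rho_1\le\dots\le k^2$. Hence some $a\in\{0,2d,\dots,2d(L-1)\}$ satisfies $\rho_{a+2d}\le2\rho_a$. With $\rho=\rho_a$ and $r=a+d$, we obtain
$$\mu_a\le\rho^{-d}\mu_r,\qquad\mu_{r+d}\le(2\rho)^d\mu_r,\qquad\mu_r\ge1.$$
Distinguishing the cases $\xi\le\rho/2$, $\rho/2<\xi\le4\rho$, and $\xi>4\rho$, we see that every $\xi\ge0$ satisfies
$$\xi^r\Big|1-\frac{\xi}{4\rho}\Big|^d\le\Big(\frac\rho2\Big)^d\xi^a+\Big(\frac78\Big)^d\xi^r+\frac{\xi^{r+d}}{(4\rho)^d}.$$
For $Z=J-K/(4\rho)$, it follows that
$$\mathbb E\big[K^{\circ r}\circ|Z|^{\circ d}\big]\le3(7/8)^d\mu_r\le\frac{\mu_r}{2D}.\tag{4}$$

Let $M=(4\rho)^{-1}\sum_{i=0}^{d-1}Z^{\circ i}$. Then $J=M\circ K+Z^{\circ d}$. Since $\gamma_2(Z)\le1+k^2/4\le k^2$, we have $\gamma_2(M)\le k^{2d}$.

The matrix $K^{\circ r}$ is a convex combination of non-negative matrices $F$ of rank at most 1 with entries at most $k^{2r}$. For each of them,
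$$pq^\top\circ F=F\circ M\circ Y+pq^\top\circ F\circ Z^{\circ d}.$$
Multiplying entrywise by $A$ and using (1), (2), and (3), we get
$$\frac{\mathbb EF}{D}\le k^{2(r+d)}\gamma_2^*(Y\circ A)+\mathbb E\big[F\circ|Z|^{\circ d}\big].$$
We average over $F$ and apply (4). This gives $\mu_r/(2D)\le k^{2(r+d)}\gamma_2^*(Y\circ A)$. The theorem follows from $\mu_r\ge1$ and $r+d\le2dL$. ■

## 4 The Sampling Trick

The main difficulty in a separation is to bound $\mathrm{mc}_1(A)$, because this involves all product distributions, however concentrated. We first reduce this task to sub-matrices of one size. The next lemma is a version of the known sampling bounds for the cut norm, and its proof uses the method of Rudelson and Vershynin (2007).

**Lemma 4** *Let $h$ be a kernel, and let $x_1,\dots,x_t,y_1,\dots,y_t$ be independent samples from its two spaces. Then*
$$\mathbb E\,\|(h(x_i,y_j))\|_{\infty\to1}\le t^2\|h\|_\square+4t^{3/2}\|h\|_2.$$

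**Proof:** We have $\|h\|_\square=\max_{|g|\le1}\mathbb E_x|\mathbb E_yh(x,y)g(y)|$. Replace the law of $x$ by the empirical distribution of $x_1,\dots,x_t$, and let $\epsilon_i$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991), the norm increases in expectation by at most
$$\frac2t\,\mathbb E\max_{|g|\le1}\sum_i\epsilon_i\,\mathbb E_yh(x_i,y)g(y)=\frac2t\,\mathbb E\Big|\sum_i\epsilon_ih(x_i,y)\Big|\le\frac{2\|h\|_2}{\sqrt t}.$$
By Jensen's inequality, $\|h\|_2$ does not increase in expectation. Now repeat the argument for $y$ and multiply by $t^2$. ■

**Lemma 5** *If every $(t\times t)$-sub-matrix $B$ of $A$ satisfies $\|B\|_{\infty\to1}\ge50t^{3/2}$, then $\mathrm{mc}_1(A)\le4\sqrt t$.*

**Proof:** Fix probability vectors $p,q$ and let $\gamma=\gamma_2^*(pq^\top\circ A)$. The arrangement $u_i=\vec e_i$, $v_j=(p_iA_{i,j})_i/\|p\|_2$ shows that $\gamma\ge\|p\|_2$. Likewise, $\gamma\ge\|q\|_2$. We may therefore assume that $\|p\|_2^2,\|q\|_2^2\le1/(4t)$.

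Sample $2t$ rows from $p$. The expected number of coinciding pairs is at most $t/2$. So, with probability at least $1/2$, the sample contains $t$ distinct rows. The same holds, independently, for $2t$ columns sampled from $q$. Lemma 4 and (1) now give
$$\tfrac14\cdot50t^{3/2}\le4t^2\gamma+4(2t)^{3/2},$$
which implies $\gamma\ge1/(4\sqrt t)$. ■

We pause for the by-product. For an $(m\times n)$-matrix $B$, let $\mathrm{FB}(B)$ be $\sqrt{mn}$ divided by its spectral norm. Let $\mathrm{FB}_{p,q}(A)$ be the reciprocal of the spectral norm of $(\sqrt{p_iq_j}A_{i,j})$. The combination of sampling and factorization used below goes back to Bourgain and Tzafriri (1987).

**Corollary 6** *With $B$ ranging over the sub-matrices of $A$:*
$$\max_B\mathrm{FB}(B)\le\max_{p,q}\mathrm{FB}_{p,q}(A)\le\mathrm{mc}_1(A)\le6400\max_B\mathrm{FB}(B).$$

**Proof:** The first two inequalities are due to Kallweit and Simon (2011). Let $D=\mathrm{mc}_1(A)$. Since a single entry has $\mathrm{FB}=1$, we may assume $D>8$. For $t=\lceil D^2/64\rceil$, Lemma 5 and (1) yield a $(t\times t)$-sub-matrix $B$ with $\gamma_2^*(B)<100t^{3/2}$.

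By the dual program for $\gamma_2^*$ (Kallweit and Simon, 2011, Eq. (8)), there are weights $\alpha_i,\beta_j\ge0$ of total sum at most $200t^{3/2}$ such that $2u^\top Bv\le\sum_i\alpha_iu_i^2+\sum_j\beta_jv_j^2$ for all $u,v$. Delete the at most $t/2$ rows and columns whose weight exceeds $400\sqrt t$. What remains has spectral norm at most $400\sqrt t$, so its Forster bound is at least $\sqrt t/800\ge D/6400$. ■

All our examples come from one random construction. Let $X$ be a finite set and let $b:X\times X\to[-1,1]$. Draw $x_1,\dots,x_N,y_1,\dots,y_N\in X$ uniformly and independently. Given these, let $A^{(N)}$ have independent $\pm1$-entries with means $b(x_i,y_j)$. A second kernel $w$ supplies the hard distribution.

**Lemma 7** *Let $w:X\times X\to\mathbb R$ satisfy $\mathbb Ew=1$ and $\mathbb Ew^2\le3$. Let $N\ge\max\{t,128\}$, and assume:*

*(i) $\Pr\big[\|A^{(t)}\|_{\infty\to1}<50t^{3/2}\big]\le\frac14\binom Nt^{-2}$;*

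*(ii) the pointwise product $wb$ satisfies $\|wb\|_\square\le N^{-1/2}$;*

*(iii) $\Pr[w<0]\le1/(8N^2)$.*

*Then, for some outcome $A$ of $A^{(N)}$, the matrix $W=(w(x_i,y_j))$ is a positive multiple of a probability matrix $Y$, and*
$$\mathrm{mc}_1(A)\le4\sqrt t,\qquad\overline{\mathrm{mc}}_Y(A)\ge\sqrt N/176.$$
*Moreover, row and column have mutual information at most $\ln96$ under $Y$.*

Note that the rank of $Y$ is at most that of $w$. If $w\ge0$, the same holds for the non-negative rank.

**Proof:** Let $B=(b(x_i,y_j))$. By Lemma 4 and (ii), $\mathbb E\|W\circ B\|_{\infty\to1}\le8N^{3/2}$. Given the samples, $\|W\circ(A-B)\|_{\infty\to1}$ is a maximum of $4^N$ centered sub-Gaussian variables with variance proxy $\|W\|_F^2$. Its expectation is therefore at most $\sqrt{2N\ln4}\cdot\mathbb E\|W\|_F\le3N^{3/2}$. We exclude five events:

- $\|W\circ A\|_{\infty\to1}>44N^{3/2}$. This has probability at most $1/4$ by Markov's inequality.
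- The hypothesis of Lemma 5 fails. This has probability at most $1/4$ by (i).
- $W$ has a negative entry. This has probability at most $1/8$ by (iii).
- $\sum_{i,j}W_{i,j}<N^2/2$. The sum has mean $N^2$ and variance at most $4N^3$, so this has probability at most $16/N\le1/8$.
- $\|W\|_F^2>24N^2$. This has probability at most $1/8$ by Markov's inequality.

Some outcome avoids all five. For this outcome, Lemma 5 bounds $\mathrm{mc}_1(A)$, and (1) gives $\gamma_2^*(Y\circ A)\le176/\sqrt N$. The mutual information is at most the relative entropy of $Y$ with respect to the uniform distribution, which is at most $\ln(N^2\|Y\|_F^2)\le\ln96$. ■

The next lemma gives a convenient criterion for (i). Its proof is in Appendix A.

**Lemma 8** *Let $\kappa\ge1000$ and $0<\eta\le1$. Assume that $b$ has average at least $\eta$ on $S\times T$ whenever $S,T\subseteq X$ have density at least $e^{-\kappa}$. Then (i) holds for*
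$$t=2\lceil10^5\kappa/\eta^2\rceil\quad\text{and}\quad N=\lfloor te^{\kappa/200}\rfloor.$$

## 5 Rank and Margin Complexity

In this section, $\ell$ is a large multiple of 4 and $X=\{x\in\{\pm1\}^\ell:\prod_ax_a=1\}$. Inner products of members of $X$ are multiples of 4. For such a value $\sigma$, let
$$\pi(\sigma)=\Pr[\langle x,y\rangle=\sigma]=2^{1-\ell}\binom{\ell}{(\ell-\sigma)/2},\qquad L_\sigma(x,y)=\frac{\mathbf 1[\langle x,y\rangle=\sigma]}{\pi(\sigma)}.$$

The characters of the group $X$ are the monomials of degree $j\le\ell/2$, where complementary monomials of degree $\ell/2$ coincide. They are eigenfunctions of $L_\sigma$. The eigenvalue in degree $j$ is the normalized Krawtchouk polynomial
$$\lambda_j(\sigma)=\binom\ell j^{-1}[\zeta^j]\,(1-\zeta)^{(\ell-\sigma)/2}(1+\zeta)^{(\ell+\sigma)/2},\tag{5}$$
which has degree $j$ in $\sigma$.

### 5.1 Polylogarithmic Rank Suffices

The following matrix has entry $+1$ on orthogonal pairs and a fair random sign elsewhere. Spread-out product distributions cannot avoid the orthogonal pairs, but the weight $\langle x,y\rangle^2$ does. Random subsets of geometric graphs have been used in a similar spirit by Alon and Szegedy (1999) and Feige et al. (2004). Estimate (6) below is a Boolean relative of the spherical estimates of Klartag and Regev (2011).

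**Theorem 9** *For infinitely many $N$, there is an $(N\times N)$-sign-matrix $A$ such that $\mathrm{mc}_1(A)=O(\log^{3/2}N)$ and $\mathrm{mc}_k(A)\ge\sqrt N/176$ for some $k=O(\log^4N)$.*

**Proof:** Let $b=\mathbf 1[\langle x,y\rangle=0]$ and $w=\langle x,y\rangle^2/\ell$. Then $w$ has rank at most $\ell^2$, $\mathbb Ew=1$, and $\mathbb Ew^2\le3$. Conditions (ii) and (iii) hold because $wb=0$ and $w\ge0$.

Let $\kappa=\sqrt\ell/100$, and let $S,T\subseteq X$ have density at least $e^{-\kappa}$. Let $f,g$ be their indicator functions, scaled to have mean 1. Write $f_j,g_j$ for the parts of degree $j$.

By (5), $\lambda_j(0)$ vanishes for odd $j$ and has absolute value $\binom{\ell/2}{j/2}/\binom\ell j$ for even $j$. Hence
$$|\lambda_j(0)|\le\binom\ell j^{-1/2}\le(j/\ell)^{j/2}.$$
The set $S$ has density at least $e^{-2\kappa}$ in the full cube, and the Fourier coefficients of $f$ are the averages of the monomials over $S$. The hypercontractive inequality (see O'Donnell, 2014, Chapter 9) therefore gives $\|f_j\|_2^2\le(r-1)^je^{4\kappa/r}$ for every $r\ge2$.

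For $1\le j\le2\kappa$, we choose $r=4\kappa/j$ and treat $g$ in the same way. This yields
$$|\lambda_j(0)|\,\|f_j\|_2\|g_j\|_2\le\Big(\frac{4e\kappa}{\sqrt{j\ell}}\Big)^j\le9^{-j}.$$
For $2\kappa<j\le\ell/2$, we have $\binom\ell j\ge\ell^\kappa$. These degrees together contribute at most $\ell^{-\kappa/2}\|f\|_2\|g\|_2\le\ell^{-\kappa/2}e^\kappa=o(1)$. Thus
$$\mathbb E\,f(x)L_0(x,y)g(y)\ge1-\tfrac18-o(1)\ge\tfrac12.\tag{6}$$

So $b$ has average at least $\pi(0)/2\ge\eta:=1/\sqrt{2\ell}$ on $S\times T$. Lemma 8 provides (i) with $t=\Theta(\ell^{3/2})$ and $\log N=\Theta(\sqrt\ell)$. Lemma 7 completes the proof. ■

For the same $A$ and $k$, Theorem 3 gives $\mathrm{mc}_k^+(A)\le\exp(O((\log\log N)^3))$. The two hierarchies are therefore very far apart.

### 5.2 The Exponential Factor is Necessary

For a gain of $2^{\Omega(k)}$, we want $w$ to be linear in $\langle x,y\rangle$. Its zero must then lie outside the range of the sampled inner products, and we let $b$ imitate this zero by polynomial extrapolation. We need a two-set counting version of the theorem of Frankl and Rödl (1987). Appendix B derives it from a result of Keevash and Long (2017).

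**Lemma 10** *For every $\gamma>0$, there is $\varepsilon>0$ such that the following holds for all large $\ell$. If $S,T\subseteq X$ have density at least $e^{-\varepsilon\ell}$, and $\sigma$ is a multiple of 4 with $|\sigma|\le\ell/4$, then*
$$\mathbb E\,\mathbf 1_S(x)L_\sigma(x,y)\mathbf 1_T(y)\ge e^{-\gamma\ell}.$$

**Theorem 11** *There is $c>0$ such that, for every large $k$, some sign-matrix $A$ satisfies $\mathrm{mc}_k(A)\ge2^{ck}\cdot\mathrm{mc}_1(A)$.*

**Proof:** Fix $C=\lceil e^{70}\rceil$. Let $d$ be the largest integer such that $\ell:=16C^2d<k$. We set
$$\sigma_i=4Ci\quad(0\le i\le d),\qquad\sigma_*=-40Cd,\qquad w=1-\langle x,y\rangle/\sigma_*.$$
Then $w$ has rank at most $k$, $\mathbb Ew=1$, and $\mathbb Ew^2\le3$. Moreover, $\sigma_i^2/\ell\le d$ and $\sigma_*^2/\ell=100d$.

Let $c_0,\dots,c_d$ be the Lagrange coefficients such that $\sum_ic_iR(\sigma_i)=R(\sigma_*)$ for all polynomials $R$ of degree at most $d$. They satisfy
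$$\sum_i|c_i|\le\sum_i\frac{(11d)^d}{i!\,(d-i)!}\le(22e)^d.$$
Let $h=\sum_ic_iL_{\sigma_i}$. The entropy estimate for binomial coefficients gives $\pi(\sigma)\ge e^{-\sigma^2/\ell}/(\ell+1)$. For large $d$, we thus have $|h|\le e^{6d}$ and $\|L_{\sigma_*}\|_2\le e^{51d}$. We define $b=e^{-6d}h$.

By (5), the eigenvalues of $h-L_{\sigma_*}$ vanish in all degrees up to $d$. Each higher degree contains at least $\binom\ell d/2\ge(4C)^{2d}/2$ characters. The squares of all eigenvalues sum to $\|h-L_{\sigma_*}\|_2^2$. Therefore
$$\|h-L_{\sigma_*}\|_\square\le2\sqrt2\,e^{51d}(4C)^{-d}\le e^{-19d}.\tag{7}$$

We now check the conditions of Lemma 7. Apply Lemma 10 with $\gamma=1/(16C^2)$, and set $\kappa=\min\{\varepsilon\ell,d\}=\Theta(d)$. If $S,T$ have density at least $e^{-\kappa}$, then (7) shows that the average of $b$ on $S\times T$ is at least
$$e^{-6d}(e^{-d}-e^{-19d})\ge\eta:=e^{-8d}.$$
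Lemma 8 provides (i) with $t=O(de^{16d})$ and $N=\lfloor te^{\kappa/200}\rfloor\le e^{17d}$.

For (ii), note that $wL_{\sigma_*}=0$, so that $wb=e^{-6d}w(h-L_{\sigma_*})$. Multiplying a kernel by $x_ay_a$ preserves $\|\cdot\|_\square$. Hence
$$\|wb\|_\square\le(1+\ell/|\sigma_*|)\,e^{-25d}\le Ce^{-25d}\le N^{-1/2}.$$
For (iii), Hoeffding's inequality on the full cube gives $\Pr[w<0]\le2e^{-50d}\le1/(8N^2)$.

Lemma 7 now yields a matrix $A$ with $\mathrm{mc}_k(A)/\mathrm{mc}_1(A)\ge\sqrt{N/t}/704=2^{\Omega(k)}$. ■

## 6 Non-negative Rank and Margin Complexity

Lemma 8 is not suited to mixtures, because a kernel that is positive on all components of a mixture cannot cancel under it. We use instead a kernel whose bias alternates in sign with the number of forced agreements. It is built from a finite difference, a standard dual witness against low-degree polynomials. The spectral estimate is in the style of the pattern matrix method (Sherstov, 2011).

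**Theorem 12** *There is $c>0$ such that, for every large $k$, some sign-matrix $A$ satisfies $\mathrm{mc}_1(A)\le k$ and $\mathrm{mc}_k^+(A)\ge k^{c\ln k}$.*

**Proof:** We set
$$d=\lfloor(\ln k)/201\rfloor,\quad Q=\lceil e^{100d}\rceil,\quad\ell=dQ,\quad t=\lceil e^{11d}\rceil,\quad N=\lfloor Q^{d/40}\rfloor.$$
Let $X=\{1,\dots,Q\}^\ell$, and let $s(x,y)$ be the number of coordinates in which $x$ and $y$ agree. It is binomially distributed with mean $d$. Its probabilities $\pi(s)$ satisfy
$$\pi(s)=(1+O(d/Q))\,e^{-d}d^s/s!\qquad(0\le s\le d).\tag{8}$$
Define
$$\varphi(s)=\frac{(-1)^s\binom ds}{(1+s)\,\pi(s)}\quad\text{for }s\le d,\qquad\varphi(s)=0\quad\text{for }s>d.$$
By (8), $|\varphi|\le e^{2d}$. Let $b=e^{-2d}\varphi(s(x,y))$ and $w=(1+s(x,y))/(1+d)$. The kernel $w$ is positive and has non-negative rank at most $\ell Q+1\le k$. It satisfies $\mathbb Ew=1$ and $\mathbb Ew^2\le3$.

It suffices to verify (i) and (ii). Lemma 7 then gives $\mathrm{mc}_1(A)\le4\sqrt t\le k$ and $\mathrm{mc}_k^+(A)\ge\sqrt N/176\ge e^{d^2}$.

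*Condition (ii).* Let $G$ be the operator on functions of one symbol that averages over the other $Q-1$ symbols. It has eigenvalue 1 on constants and eigenvalue $-1/(Q-1)$ on functions of mean zero. The kernel $\mathbf 1[s(x,y)=s]/\pi(s)$ acts as the identity $I$ on $s$ random coordinates and as $G$ on the rest. Hence the kernel $(1+s)\varphi(s)$ acts as
$$\mathbb E_U\Big[\bigotimes_{a\in U}(G-I)\otimes\bigotimes_{a\notin U}G\Big],$$
where $U$ is a uniformly random set of $d$ coordinates.

Consider a tensor product with $j$ factors of mean zero and all other factors constant. It is an eigenfunction, with eigenvalue 0 if $j<d$. For $j\ge d$, the eigenvalue has absolute value
$$\frac{\binom jd}{\binom\ell d}\Big(\frac Q{Q-1}\Big)^d(Q-1)^{d-j}\le eQ^{-d},$$
because $\binom jd\le(d+1)^{j-d}$ and $\binom\ell d\ge Q^d$. Therefore $\|wb\|_\square\le Q^{-d}\le N^{-1/2}$.

*Condition (i).* Let the common length of the $2t$ strings behind $A^{(t)}$ be Poisson with mean $\ell$, keeping $\varphi$ unchanged. The length equals $\ell$ with probability at least $1/(e\sqrt\ell)$. So returning to the original model costs at most a factor of $e\sqrt\ell$ in probability.

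The *excess* of a coordinate is $2t$ minus the number of distinct symbols in it. It is at least $a$ with probability at most $\binom{2t}a(2t/Q)^a\le Q^{-3a/4}$. Call a coordinate *special* if its excess is at least 2, and let $\Xi$ be the total excess of the special coordinates. Then
$$\mathbb E\,Q^{\Xi/4}\le\exp\Big(\ell\sum_{a\ge2}Q^{-a/2}\Big)\le e^{2d},\qquad\text{so that}\qquad\Pr[\Xi>dt/4]\le e^{2d}Q^{-dt/16}.\tag{9}$$

Condition on the contents of the special coordinates, and assume $\Xi\le dt/4$. For each string, collect the pairs (special coordinate, symbol) that it shares with another of the $2t$ strings. Call these sets $U_i$ for $x_i$ and $V_j$ for $y_j$. Their sizes sum to at most $2\Xi\le dt/2$. Hence at least $t/2$ rows and $t/2$ columns have sets of size at most $d$. We restrict attention to these rows and columns.

We have $s(x_i,y_j)=h_{i,j}+\xi_{i,j}$. Here $h_{i,j}=|U_i\cap V_j|\le d$, and $\xi_{i,j}$ counts the coordinates in which $x_i,y_j$ is the only coinciding pair. By Poisson splitting, the $\xi_{i,j}$ are independent of each other and of the special coordinates. Each is Poisson with mean
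$$d\prod_{a=1}^{2t-2}(1-a/Q)=d\,(1-O(t^2/Q)).$$
In particular, the entries of $A^{(t)}$ are conditionally independent.

Write $h=h_{i,j}$ and $(s)_h=s(s-1)\cdots(s-h+1)$. By (8), $\Pr[\xi_{i,j}=s-h]=(1+O(dt^2/Q))\,\pi(s)\,(s)_h/d^h$ for $s\le d$. Therefore
$$e^{2d}\,\mathbb EA^{(t)}_{i,j}=\frac1{d^h}\sum_{s=0}^d(-1)^s\binom ds\frac{(s)_h}{1+s}+O(2^ddt^2/Q).$$
Dividing $(s)_h$ by $1+s$ leaves the remainder $(-1)^hh!$ and a quotient of degree less than $d$. The alternating sum annihilates the quotient, and $\sum_s(-1)^s\binom ds/(1+s)=1/(d+1)$. So the main term equals $(-1)^hh!/(d^h(d+1))$. Since $h!/d^h\ge e^{-d}$, we obtain
$$(-1)^{h_{i,j}}\,\mathbb EA^{(t)}_{i,j}\ge e^{-4d}.\tag{10}$$

Let $M_{i,j}=(-1)^{h_{i,j}}$ on the retained rows and columns, and $M_{i,j}=0$ elsewhere. The identity
$$(-1)^{|U\cap V|}=\sum_{R\subseteq U\cap V}(-2)^{|R|}$$
factorizes $M$ by vectors of squared norms $3^{|U_i|}$ and $3^{|V_j|}$. Thus $\gamma_2(M)\le3^d$.

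By (10) and Hoeffding's inequality, $\langle M,A^{(t)}\rangle\ge e^{-4d}t^2/8$ except with probability at most $\exp(-e^{-8d}t^2/128)\le Q^{-dt}$. When this holds, (1) gives
$$\|A^{(t)}\|_{\infty\to1}\ge3^{-d}e^{-4d}t^2/16\ge50t^{3/2}.$$
Together with (9), this bounds the probability in (i) by
$$e\sqrt\ell\,\big(e^{2d}Q^{-dt/16}+Q^{-dt}\big)\le\tfrac14Q^{-dt/20}\le\tfrac14N^{-2t}.\qquad■$$

**Conclusions:** Consider concept classes of SQ-dimension $n^{O(1)}$, and an adversary who chooses the target concept and the domain distribution after the arrangement is fixed. By Lemma 1, our results describe three situations.

(a) If the distribution comes from a known linear space of dimension $O(\log n)$, an average margin of $n^{-O(1)}$ can always be guaranteed.

(b) If it comes from the convex hull of $n^{O(1)}$ known distributions, a margin of $n^{-O(\log^2n)}$ can be guaranteed. For some classes, no margin better than $n^{-\Omega(\log n)}$ is possible.

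(c) If it comes from a known linear space of dimension $n^{O(1)}$, the best margin can be as small as $\exp(-n^{\Omega(1)})$.

**Open Problems:** We do not know whether the right exponent in Theorem 3 is $\log k$, $\log^2k$, or something between. We also do not know whether mixtures can attain the factor $2^{\Omega(k)}$ of Theorem 11. The least rank for which a gap as in Theorem 9 occurs lies between $\Omega(\log N)$ and $O(\log^4N)$. Finally, our matrices are random, and explicit examples would be of interest.

## A Proof of Lemma 8

The proof removes correlations by conditioning, as in Raghavendra and Tan (2012). We write $\mathrm{KL}$ for relative entropy and $\mu$ for the uniform distribution on $X$.

Let $P_0$ be the joint law of $x=(x_i)$, $y=(y_j)$, and $A=A^{(t)}$. Let $E$ be the event in (i). Since $\binom Nt^2\le e^{2t+\kappa t/100}$ and $\kappa\ge1000$, it suffices to show that $P_0(E)\le e^{-\kappa t/64}$. Assume otherwise, and let $P=P_0(\cdot\mid E)$. Then
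$$\Delta:=\mathrm{KL}(P\|P_0)\le\kappa t/64,$$
and $P$ is invariant under permutations of the rows and of the columns. We work under $P$ from now on.

Choose $i,j\in\{1,\dots,t/2\}$ uniformly and independently, and let $Z=(i,j,x_{<i},y_{<j})$. Let $\alpha_Z$ and $\beta_Z$ be the conditional laws of $x_i$ and $y_j$ given $Z$. For fixed $j$, the chain rule bounds the sum over $i$ of the expected divergences $\mathrm{KL}(\alpha_Z\|\mu)$ by $\Delta$. The same holds with rows and columns exchanged. Hence
$$\mathbb E\,\mathrm{KL}(\alpha_Z\|\mu)\le\kappa/32,\qquad\mathbb E\,\mathrm{KL}(\beta_Z\|\mu)\le\kappa/32.\tag{11}$$

Let $R_Z$ be the conditional law of $(x_i,y_j,A_{i,j})$. Let $R'_Z$ be the law of a pair drawn from $\alpha_Z\times\beta_Z$, followed by a sign whose mean is given by $b$. For fixed $i,j$, the expectation of $\mathrm{KL}(R_Z\|R'_Z)$ is a sum of two terms.

- The first is the mutual information $I(x_i;y_j\mid x_{<i},y_{<j})$. Over all $i,j\le t$, these terms sum to $I(x;y)\le\mathrm{KL}(P_{x,y}\|\mu^{2t})$.
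- The second is the expected divergence of $A_{i,j}$, given $x_{\le i},y_{\le j}$, from a sign of mean $b(x_i,y_j)$. By convexity, it does not decrease if we condition on all of $x,y$. Under $P_0$, the signs are independent given $x,y$. So these terms sum to at most $\Delta-\mathrm{KL}(P_{x,y}\|\mu^{2t})$.

Thus $\mathbb E\,\mathrm{KL}(R_Z\|R'_Z)\le4\Delta/t^2$, and Pinsker's inequality gives
$$\mathbb E\|R_Z-R'_Z\|_1\le\sqrt{\kappa/t}.\tag{12}$$

Let $S_Z=\{\alpha_Z\le e^{\kappa/2}\mu\}$ and $T_Z=\{\beta_Z\le e^{\kappa/2}\mu\}$. Every distribution $\alpha$ satisfies $\mathbb E_\alpha\max\{0,\ln(\alpha/\mu)\}\le\mathrm{KL}(\alpha\|\mu)+1$. By (11),
$$\mathbb E\,\alpha_Z(X\setminus S_Z)\le\frac{\kappa/32+1}{\kappa/2}\le\frac18,$$
and likewise for $\beta_Z$. So, with probability at least $1/2$, both $\alpha_Z(S_Z)\ge1/2$ and $\beta_Z(T_Z)\ge1/2$. Call such $Z$ *good*. For all other $Z$, redefine $S_Z=T_Z=\emptyset$.

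Let $m=\lceil e^{-\kappa}|X|\rceil$. For good $Z$, the distribution $\alpha_Z$ conditioned on $S_Z$ has point masses at most $\min\{1,2e^{\kappa/2}/|X|\}\le1/m$. It is therefore a convex combination of uniform distributions on sets of size $m$. The same holds for $\beta_Z$ conditioned on $T_Z$. By the assumption on $b$, the product $\mathbf 1_{S_Z}(x_i)\mathbf 1_{T_Z}(y_j)A_{i,j}$ has mean at least $\eta/4$ under $R'_Z$. With (12), we get
$$\mathbb E\big[\mathbf 1_{S_Z}(x_i)\mathbf 1_{T_Z}(y_j)A_{i,j}\big]\ge\eta/8-\sqrt{\kappa/t}.\tag{13}$$

On the other hand, given $Z$, all triples $(x_{i'},y_{j'},A_{i',j'})$ with $i'\ge i$ and $j'\ge j$ have the same law. There are at least $t^2/4$ of them. The sum of $\mathbf 1_{S_Z}(x_{i'})\mathbf 1_{T_Z}(y_{j'})A_{i',j'}$ over them is at most $\|A\|_{\infty\to1}<50t^{3/2}$. Hence the left side of (13) is at most $200/\sqrt t$.

It follows that $\eta/8\le(200+\sqrt\kappa)/\sqrt t\le8\sqrt{\kappa/t}$. So $t\le4096\kappa/\eta^2$, which contradicts the choice of $t$. ■

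## B Proof of Lemma 10

We use the following case of a result of Keevash and Long (2017, Theorem 9 in the arXiv version).

*For every $\beta\in(0,1/2)$, there is $\delta>0$ such that the following holds for large $\ell$. If $\mathcal C\subseteq\{\pm1\}^\ell$ has more than $2^{(1-\delta)\ell}$ elements and $H'\in(\ell/4,3\ell/4)$ is even, then $\mathcal C$ contains at least $\binom\ell{H'}|\mathcal C|2^{-\beta\ell}$ pairs at Hamming distance $H'$.*

The reduction from two sets to one follows Section 5 of the same paper. Let $H=(\ell-\sigma)/2$, an even number in $[3\ell/8,5\ell/8]$. The expectation in Lemma 10 equals the number of pairs in $S\times T$ at distance $H$, divided by $2^{\ell-1}\binom\ell H$.

Let $\theta=2\sqrt\varepsilon$. By the bounded differences inequality, two subsets of the cube at distance at least $\theta\ell$ have densities whose product is at most $e^{-\theta^2\ell}$. For large $\ell$, at least half of $S$ therefore lies within distance $\theta\ell$ of $T$.

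By the pigeon-hole principle, we find a vector $z\in X$ with $a\le\theta\ell$ negative entries and a set $\mathcal C\subseteq S$ with three properties:

- $z\circ x\in T$ for all $x\in\mathcal C$.
- All members of $\mathcal C$ agree on the coordinates where $z$ is negative.
- $|\mathcal C|\ge|S|\big/\big(2^{1+\theta\ell}\sum_{i\le\theta\ell}\binom\ell i\big)\ge2^\ell e^{-\varepsilon'\ell}$, where $\varepsilon'\to0$ as $\varepsilon\to0$.

The number $a$ is even because $z\in X$. Every pair $x,x'\in\mathcal C$ at distance $H-a$ gives a pair $(x,z\circ x')\in S\times T$ at distance $H$. For small $\varepsilon$, the cited result applies with $H'=H-a$, and $\binom\ell{H-a}\ge3^{-a}\binom\ell H$. The expectation is thus at least $3^{-\theta\ell}e^{-\varepsilon'\ell}2^{-\beta\ell}$. This is at least $e^{-\gamma\ell}$ if first $\beta$ and then $\varepsilon$ are chosen small enough. ■
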